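# THE ERROR IN LIPPMAN'S APPROXIMATION TO CONTINUOUS TIME DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lippman obtained a continuous time Markov decision problem $\mathcal P$ as the limit of problems $\mathcal P_N$ whose periods are exponential with rate $\Lambda_N$. We determine the worst case error of this approximation for undiscounted problems with bounded rewards, transition rates at most $\Lambda$, and horizon $T$. Put $p=\Lambda/\Lambda_N\le1$ and $\tau=\Lambda T$, and suppose $\tau\ge1$.

If the only reward is a terminal reward in $[0,1]$, the largest amount by which $\mathcal P_N$ can understate the optimal return is exactly the total variation distance between a binomial and a Poisson law. This is at most $p$. The largest amount by which it can overstate the return is of order $\min\{1,p(1+\sqrt{\log\tau})\}$. For time-bounded reachability the worst error is of order $p$, whatever the horizon. For reward rates bounded by 1 and no terminal reward, it is of order $\sqrt\tau/\Lambda_N$.

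## I. INTRODUCTION

In [11], Lippman proposed that a continuous time decision problem $\mathcal P$ with horizon $T$ be studied through problems $\mathcal P_N$ having $n=\Lambda_NT$ exponential periods of rate $\Lambda_N$. Monotonicity and concavity can often be proved for $\mathcal P_N$ by induction, and they pass to $\mathcal P$ because the optimal return $V_N$ converges to the optimal return $V$. No rate of convergence is given there.

We ask how large $\Lambda_N$ must be when the horizon is long, and whether the presence of a decision maker changes the answer. Let $\Lambda$ bound the transition rates, and put $p=\Lambda/\Lambda_N$ and $\tau=\Lambda T$. Without decisions, passing from $\mathcal P$ to $\mathcal P_N$ merely replaces a Poisson number of transitions by a binomial number. The error for a terminal reward in $[0,1]$ is then at most $p$ for every horizon. A decision maker, however, can act on the time of each transition, and might collect a small discrepancy many times over.

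We show that this can happen, but in one direction only and very slowly. For undiscounted problems with $\tau\ge1$, the worst cases over all models are as follows. Here $d(n,p)\le p$ is the total variation distance between the binomial law with parameters $n,p$ and the Poisson law with mean $\tau$. The sign $\asymp$ means equality up to absolute constant factors.

| Rewards | Quantity | Worst case |
|---|---|---|
| reward rate only, bounded by 1 | $\lvert V_N-V\rvert$ | $\asymp\sqrt\tau/\Lambda_N$ |
| terminal reward only, in $[0,1]$ | $V-V_N$ | $=d(n,p)$ |
| terminal reward only, in $[0,1]$ | $V_N-V$ | $\asymp\min\{1,p(1+\sqrt{\log\tau})\}$ |
| probability of reaching a set by time $T$ | $\lvert V_N-V\rvert$ | $\asymp p$ |

No recurrence or structural condition is needed. The lower bound in the third line comes from a finite model, depending on $n$ and $p$, in which the decision maker bets on the number of transitions still to come.

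Two kinds of general estimate were previously available. Adding the errors of the separate periods gives $O(p\tau)$ for terminal rewards. Bounds of this kind are given by Neuhäußer and Zhang [12], by Fearnley, Rabe, Schewe and Zhang [7], and by Erreygers and De Bock [6], who also give improvements under ergodicity. The inequality of Kobayashi [10] for nonexpansive maps, in the form given by Vigeral [15], yields $O(\sqrt{p\tau})$. Both estimates are empty once $\tau$ is large compared with $1/p$. Higher order schemes are constructed in [7], but our concern is with $\mathcal P_N$ itself, since it is the scheme that carries the structural results.

Several of our tools come from elsewhere. Cominetti, Soto and Vaisman [5] and Bravo and Cominetti [3] compare iterates of a nonexpansive map by means of random walks and couplings. The proof of Theorem 6 is a coupling by change of measure in the spirit of [1]. The bets of Section V are localized quadratic scoring rules (see [13]).

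Section II fixes the notation. Reward rates are treated in Section III and terminal rewards in Section IV. Section V shows that the logarithm is necessary, and Section VI gives applications.

## II. NOTATION AND PROBLEM DEFINITION

The state space $S$ is countable and each action set $A_i$ is finite. The transition rates $q(j|i,a)$ sum to zero over $j$ and satisfy $-q(i|i,a)\le\Lambda$. Reward accrues at rate $r(i,a)$, and $g(i)$ is received if the process ends in state $i$. Unlike [11], which allows polynomial growth, we take $r$ and $g$ to be bounded. Except in one remark there is no discounting.

Let $\|\cdot\|$ be the supremum norm, and define
$$(Hv)(i)=v(i)+\frac1\Lambda\max_{a\in A_i}\Big\{r(i,a)+\sum_jq(j|i,a)v(j)\Big\}.$$
For each decision rule $f$, with rate matrix $Q(f)$, the matrix $P_f=I+Q(f)/\Lambda$ is stochastic. Hence
$$\sup_i(Hv-Hw)(i)\le\sup_i(v-w)(i),\qquad\|Hv-Hw\|\le\|v-w\|.\tag{1}$$

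A policy for $\mathcal P$ selects an action as a measurable function of state and time. The optimal return $u(t)$ for the horizon $t/\Lambda$ is the unique solution of
$$u'(t)=Hu(t)-u(t),\qquad u(0)=g.\tag{2}$$
This is Corollary 6 of [11], the terminal reward being absorbed by replacing $r$ with $r+Qg$.

We allow any rate $\Lambda_N\ge\Lambda$ for which $n=\Lambda_NT$ is an integer, so that $0<p\le1$ and $\tau=np$. Lippman's recursion for the optimal return in $\mathcal P_N$ with $k$ periods remaining reads
$$v_k=(1-p)v_{k-1}+pHv_{k-1},\qquad v_0=g.\tag{3}$$
Thus $V=u(\tau)$ and $V_N=v_n$. In $\mathcal P_N$, each period independently ends with probability $p$ in an *event*, at which the state moves according to $P_f$. In $\mathcal P$, the events form a Poisson process.

Set $M=\|Hg-g\|$. Equation (2) is equivalent to
$$u(t)=e^{-t}g+\int_0^te^{-(t-x)}Hu(x)\,dx,$$
so (1) and Gronwall's inequality give
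$$\|u(t)-g\|\le Mt.\tag{4}$$
Successive approximation in the same equation shows that $u(t)\ge g$ whenever $Hg\ge g$. We put $u(t)=g$ for $t<0$, and write $x^\pm=\max(\pm x,0)$.

Finally, $\Pi_t$ is a Poisson variable with mean $t$, $B_k$ is a binomial variable with parameters $k,p$, and
$$d(n,p)=\sup_A|P(B_n\in A)-P(\Pi_\tau\in A)|.$$
We use the bounds of Barbour and Hall [2],
$$\frac p{32}\min(1,\tau)\le d(n,p)\le p.\tag{5}$$

## III. RUNNING REWARD RESULTS

The usual comparison matches each period of $\mathcal P_N$ with a fixed interval of time, and pays for the possibility of two events in that interval. We instead end the interval at its first event.

Let $c=-\log(1-p)\le\infty$, let $\xi$ be exponential with mean 1, and put $\zeta=\min(\xi,c)$. Then $P(\xi\le c)=E\zeta=p$ and $E\zeta^2=2p+2(1-p)\log(1-p)$. Therefore
$$\sigma^2\equiv\operatorname{Var}\zeta=2\sum_{j\ge3}\frac{p^j}{j(j-1)}.$$
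The ratio $\sigma^2/p^3$ increases with $p$. It equals $6-8\log2<1/2$ at $p=1/2$, and it equals 1 at $p=1$. Hence
$$\sigma^2\le p^3\ \text{ always};\qquad\sigma^2\le p^3/2\ \text{ and }\ c\le3p/2\ \text{ if }p\le1/2.\tag{6}$$

**LEMMA 1.** Let $D(k,t)=\|v_k-u(t)\|$. For $k\ge1$ and all real $t$,
$$D(k,t)\le E\,D(k-1,t-\zeta)+M\,E[(t-\zeta)^--t^-].\tag{7}$$
The same holds for $D(k,t)=\sup_i(v_k-u(t))(i)$, with $M$ replaced by $\|(Hg-g)^+\|$.

*Proof:* For $s\ne0$ we have $u'(s)=Hu(s)-u(s)-1_{\{s<0\}}(Hg-g)$. Consequently,
$$u(t)=e^{-c}u(t-c)+\int_0^ce^{-x}Hu(t-x)\,dx-(Hg-g)\int_0^ce^{-x}1_{\{x>t\}}\,dx.$$
The last integral equals $E[(t-\zeta)^--t^-]$. The first two terms add up to
$$E\big[1_{\{\xi\le c\}}Hu(t-\zeta)+1_{\{\xi>c\}}u(t-\zeta)\big].$$
By (3), $v_k=E[1_{\{\xi\le c\}}Hv_{k-1}+1_{\{\xi>c\}}v_{k-1}]$. Subtract and apply (1).

Q.E.D.

**THEOREM 2.** For all $k\ge0$ and $t\ge0$,
$$\|v_k-u(t)\|\le M\sqrt{(t-kp)^2+k\sigma^2}.\tag{8}$$
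In particular, if $g=0$ and $|r|\le1$, then $\|V_N-V\|\le\sqrt\tau/\Lambda_N$. If $\tau\ge1$, some such model has $\|V_N-V\|\ge\sqrt\tau/(12\Lambda_N)$.

*Proof:* Let $Z$ be the sum of $k$ independent copies of $\zeta$. When (7) is iterated, its last terms telescope. Using (4), we obtain
$$\|v_k-u(t)\|\le E\|g-u(t-Z)\|+M\,E(t-Z)^-\le M\,E|t-Z|,$$
which gives (8). The second assertion follows from (6) and $M\le1/\Lambda$.

For the last assertion, let $y=1/(4\tau)$ and choose $\theta\in(0,\pi)$ with $1-\cos\theta=y$. Then $\theta\le\pi/\sqrt{8\tau}$ and $|Ee^{\mathrm i\theta\Pi_\tau}|=e^{-1/4}$. Since $\log(1-x)\ge-x-x^2$ for $x\le1/2$,
$$\log|Ee^{\mathrm i\theta B_n}|=\frac n2\log\big(1-2p(1-p)y\big)\ge-\frac14+\frac p8.$$
Put $h(m)=\theta^{-1}\cos(\theta m-\theta_0)$, where $\theta_0$ is the argument of $Ee^{\mathrm i\theta B_n}$. Take the pure birth process of rate $\Lambda$, with $r(m)=h(m+1)-h(m)$. Then $|r|\le1$ and
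$$V_N(0)-V(0)=\frac{Eh(B_n)-Eh(\Pi_\tau)}\Lambda\ge\frac{\sqrt{8\tau}}{\pi\Lambda}\cdot\frac{e^{-1/4}p}8\ge\frac{\sqrt\tau}{12\Lambda_N}.$$

Q.E.D.

**REMARK.** The proof of (8) uses only the fact that $H$ is a nonexpansive map of a Banach space. In particular, it covers a discount rate $\alpha>0$: multiply $H$ by $\Lambda/(\Lambda+\alpha)$, and take $p=(\Lambda+\alpha)/(\Lambda_N+\alpha)$ and $t=(\Lambda+\alpha)T$. For $g=0$ and $|r|\le1$ this gives
$$\|V_N-V\|\le\frac{\sqrt{(\Lambda+\alpha)T+\alpha^2T^2}}{\Lambda_N+\alpha}.$$

## IV. TERMINAL REWARD RESULTS

Throughout this section and the next we impose the following condition.

**Assumption 1:** $r=0$ and $0\le g\le1$.

Then $u(t)$ and $v_k$ take values in $[0,1]$, and $M\le1$. We first show that $\mathcal P_N$ can imitate any policy for $\mathcal P$ exactly, apart from the law of the number of events. This settles the understatement. We then bound the overstatement, first for a class containing the reachability problems and then in general.

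**LEMMA 3.** For each state $i$ there is a set $\Phi_i$ of functions $\varphi:\{0,1,\ldots\}\to[0,1]$ such that, for all $t\ge0$, $n$ and $p$,
$$u(t)(i)=\sup_{\varphi\in\Phi_i}E\varphi(\Pi_t),\qquad v_n(i)\ge\sup_{\varphi\in\Phi_i}E\varphi(B_n).\tag{9}$$
Moreover,
$$\|u(t)-u(s)\|\le\sqrt t-\sqrt s,\qquad0\le s\le t.\tag{10}$$

*Proof:* Describe a policy by its decision rules $f(x)$, where $x\in[0,1]$ is the fraction of the horizon that has elapsed. For a set of points $x_1<\cdots<x_m$, put
$$G(\{x_1,\ldots,x_m\})=(P_{f(x_1)}\cdots P_{f(x_m)}g)(i)\in[0,1].$$
Let $U_1,U_2,\ldots$ be independent and uniform on $[0,1]$, and set $\varphi(m)=E\,G(\{U_1,\ldots,U_m\})$. Given their number, the events in $\mathcal P$ occur at independent uniform times. Hence the return of the policy for the horizon $t/\Lambda$ is $E\varphi(\Pi_t)$. Taking $\Phi_i$ to be the set of all such $\varphi$ proves the first part of (9).

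For any $x_1<\cdots<x_n$, recursion (3) gives
$$v_n\ge[(1-p)I+pP_{f(x_1)}]\cdots[(1-p)I+pP_{f(x_n)}]\,g.$$
Take the $x_j$ to be the order statistics of $U_1,\ldots,U_n$ and expand the product. This yields
$$v_n(i)\ge\sum_{J\subseteq\{1,\ldots,n\}}p^{|J|}(1-p)^{n-|J|}\,G(\{U_j:j\in J\}).$$
The right side has expectation $E\varphi(B_n)$, which completes (9).

Finally,
$$\Big|\frac d{dt}E\varphi(\Pi_t)\Big|=\frac1t\Big|E\big[(\varphi(\Pi_t)-\tfrac12)(\Pi_t-t)\big]\Big|\le\frac1{2\sqrt t},$$
and (10) follows by integration.

Q.E.D.

Estimates like (10) are known for general nonexpansive maps; see [4].

**THEOREM 4.** Under Assumption 1, $V-V_N\le d(n,p)\le p$. For every $n$ and $p$, the first bound is attained by a model without decisions.

*Proof:* The bounds follow from (9) and (5). For equality, start the pure birth process of rate $\Lambda$ at 0, and let $g$ be the indicator of $\{m:P(\Pi_\tau=m)>P(B_n=m)\}$.

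Q.E.D.

**THEOREM 5.** Suppose that Assumption 1 holds, that $p\le1/2$, and that either $Hg\ge g$ or $Hg\le g$. Then, for every horizon,
$$\|V_N-V\|\le p.$$
For any $p\le1$ and $\tau\ge1$, some model in which $g$ is the indicator of an absorbing set has $\|V_N-V\|\ge p/64$.

*Proof:* By Theorem 4, it suffices to bound $D(n,\tau)$, where $D(k,t)=\sup_i(v_k-u(t))(i)$. Let $\zeta_1,\ldots,\zeta_n$ be independent copies of $\zeta$. Starting from $t_0=\tau$, define
$$s_j=t_{j-1}-\zeta_j,\qquad t_j=\max\{s_j,(n-j)p\},\qquad\delta_j=|t_j-s_j|$$
in the case $Hg\ge g$. In the case $Hg\le g$, replace the maximum by a minimum.

Put $X_j=\sum_{l\le j}(\zeta_l-p)$. Then $\delta_1+\cdots+\delta_j$ equals $\max_{0\le l\le j}X_l$ in the first case and $\max_{0\le l\le j}(-X_l)$ in the second. Kac's identity [9] for a random walk states that $E\max_{0\le l\le j}X_l=\sum_{l=1}^jEX_l^+/l$. Since $EX_j=0$, in both cases
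$$E\delta_j=\frac{E|X_j|}{2j}\le\frac\sigma{2\sqrt j}.$$

Apply the second form of Lemma 1 at the points $(n-j+1,t_{j-1})$, $j=1,\ldots,n$.

In the first case, (6) gives $s_j\ge(n-j-\frac12)p$. The last term of (7) therefore vanishes for $j<n$, and it contributes at most $E\delta_n$ for $j=n$. Also $D(0,s_n)\le0$, because $u\ge g$.

In the second case the last term always vanishes, and $D(0,s_n)\le s_n^+=\delta_n$ by (4).

In either case, if $j<n$ and $\delta_j>0$, then both $s_j$ and $t_j$ are at least $(n-j-\frac12)p$. So (10) gives
$$D(n-j,s_j)\le D(n-j,t_j)+\frac{\delta_j}{2\sqrt{(n-j-\frac12)p}}.$$
Altogether,
$$D(n,\tau)\le\frac\sigma{4\sqrt p}\sum_{j=1}^{n-1}\frac1{\sqrt{j(n-\frac12-j)}}+\frac\sigma{2\sqrt n}.$$
The function $[x(n-\frac12-x)]^{-1/2}$ is convex on $(0,n-\frac12)$ and has integral $\pi$ there, so the sum is at most $\pi$. By (6),
$$D(n,\tau)\le\Big(\frac\pi{4\sqrt2}+\frac14\Big)p<p.$$

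For the lower bound, note that $P(B_n=m)/P(\Pi_\tau=m)$ is log-concave in $m$. The set on which it exceeds 1 is thus an interval. Hence, for some $l$,
$$|P(B_n\ge l)-P(\Pi_\tau\ge l)|\ge d(n,p)/2\ge p/64.$$
Take the pure birth process with $g=1_{\{m\ge l\}}$.

Q.E.D.

Without a sign condition on $Hg-g$, time left over at the end can be as harmful as time lacking. We therefore stretch the intervals so that both problems end almost together, and pay for the stretching by a change of measure.

**THEOREM 6.** Under Assumption 1, if $\tau\ge1$, then
$$V_N-V\le p\Big(2+\tfrac12\sqrt{\log\tau}\Big).$$

*Proof:* The bound is trivial for $p>1/2$, so let $p\le1/2$. Put $K=\lceil1/p\rceil$, so that $K\ge2$ and $1\le Kp\le3/2$. If $n\le K$, then (8) and (6) give $\|V_N-V\|\le p$. Assume, then, that $n>K$.

Fix $\theta>0$ and define
$$\Psi(y)=\theta^{-1}\log\big(1+(e^\theta-1)y\big),\qquad0\le y\le1.$$
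This function is increasing and concave, and $y\le\Psi(y)\le y+\theta/8$, the upper bound being Hoeffding's lemma [8]. We apply $\Psi$ to vectors coordinatewise. Since $r=0$, Jensen's inequality gives $H\Psi(w)\le\Psi(Hw)$ for $0\le w\le1$. Set
$$D(k,t)=\sup_i\big(v_k-\Psi(u(t))\big)(i).$$
We claim that, for $\rho>0$ and $t\ge\rho c$,
$$D(k,t)\le E\,D(k-1,t-\rho\zeta)+\frac p\theta(\rho-1-\log\rho).\tag{11}$$

To see this, substitute $x=\rho x'$ in the identity
$$u(t)=e^{-\rho c}u(t-\rho c)+\int_0^{\rho c}e^{-x}Hu(t-x)\,dx.$$
The result is $u(t)=E[e^{-\ell}W]$, where
$$W=1_{\{\xi\le c\}}Hu(t-\rho\zeta)+1_{\{\xi>c\}}u(t-\rho\zeta),\qquad\ell=(\rho-1)\zeta-1_{\{\xi\le c\}}\log\rho.$$
Here $Ee^{-\ell}=1$ and $E\ell=p(\rho-1-\log\rho)$. Because $e^{\theta\Psi}$ is affine,
$$e^{\theta\Psi(u(t))}=E\,e^{\theta\Psi(W)-\ell}\ge e^{\theta E\Psi(W)-E\ell}.$$
Thus $v_k-\Psi(u(t))\le v_k-E\Psi(W)+E\ell/\theta$. Write $v_k$ as in the proof of Lemma 1, and use $\Psi(Hu)\ge H\Psi(u)$ together with (1). This proves (11).

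Now let the $\zeta_k$ be independent copies of $\zeta$. Starting from $t_n=\tau$, define
$$\rho_k=\frac{t_k}{kp}\quad(K\le k\le n),\qquad t_{k-1}=t_k-\rho_k\zeta_k\quad(K<k\le n).$$
As $kp>c$, every $\rho_k$ is positive and $t_k\ge\rho_kc$. For $K\le l<n$ we have
$$\rho_l=\rho_{l+1}(1-x_l),\qquad x_l=\frac{\zeta_{l+1}-p}{lp}.$$
The $x_l$ are independent with mean zero. By (6), $x_l\le1/4$ and $Ex_l^2\le p/(2l^2)$. Hence $E\rho_k=1$ and $-E\log(1-x_l)\le p/(2l^2)$. It follows that
$$\sum_{k=K+1}^np\,E(\rho_k-1-\log\rho_k)\le\frac{p^2}2\sum_{k=K+1}^n\sum_{l=k}^{n-1}\frac1{l^2}\le\frac{p^2}2\log\frac nK\le\frac{p^2}2\log\tau.$$
Also,
$$\operatorname{Var}\rho_K=\prod_l(1+Ex_l^2)-1\le e^{p/K}-1\le2p/K.$$
Since $\Psi(y)\ge y$, inequality (8) gives
$$E\,D(K,t_K)\le\sqrt{(Kp)^2\operatorname{Var}\rho_K+K\sigma^2}\le\sqrt{\tfrac52Kp^3}\le2p.$$
Iterating (11) from $k=n$ down to $k=K+1$, we conclude that
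$$V_N-V\le\frac\theta8+D(n,\tau)\le\frac\theta8+\frac{p^2\log\tau}{2\theta}+2p.$$
Take the infimum over $\theta$.

Q.E.D.

## V. NECESSITY OF THE LOGARITHM

We now construct bets on the number of remaining events that are never favorable in $\mathcal P$ but yield a gain of order $p$ in $\mathcal P_N$. One bet is placed on each of $L$ time scales, where $L$ is about $\log_2\tau$. The gains add up to order $pL$, while the fluctuations are only of order $\sqrt L$. The main task is to keep the total payoff in $[0,1]$. The letter $C$ denotes absolute constants.

Fix a smooth function $\beta$ of compact support with $0\le\beta\le1$, $\beta=1$ on $[-3,3]$, and $|\beta''|\le1/4$. For $z\ge4$, put $b(x)=\beta((x-z)/\sqrt z)$ and
$$\psi_z(x)=-\frac1z\Big[x(x-1)\,b(x-2)-2zx\,b(x-1)+z^2\,b(x)\Big].$$

**LEMMA 7.** Let $z\ge4$.

(a) $E\psi_z(\Pi_t)\le0$ for all $t\ge0$.

(b) If $z=kp$, then $p/2\le E\psi_z(B_k)\le2p$.

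(c) The function $\psi_z$ has compact support and Lipschitz constant at most $C/\sqrt z$. Moreover,
$$|\psi_z(x)|\le\frac{C\sqrt z}{\sqrt z+|x-z|}.$$

*Proof:* The identity $E[\Pi_th(\Pi_t-1)]=tEh(\Pi_t)$ gives
$$E\psi_z(\Pi_t)=-\frac{(t-z)^2}z\,Eb(\Pi_t),$$
which proves (a).

Let $\Delta$ be the forward difference and let $a_k=Eb(B_k)$. We have $E[B_kh(B_k-1)]=kp\,Eh(B_{k-1})$ and $a_k-2a_{k-1}+a_{k-2}=p^2E\Delta^2b(B_{k-2})$. So, for $z=kp$,
$$E\psi_z(B_k)=p\big[a_{k-2}-pz\,E\Delta^2b(B_{k-2})\big].$$
Here $z|\Delta^2b|\le1/4$. Since $E(B_{k-2}-z)^2\le z+4\le2z$, Chebyshev's inequality gives $7/9\le a_{k-2}\le1$. This proves (b).

For (c), put $w=(x-z)/\sqrt z$ and $h=1/\sqrt z\le1/2$. Rearranging the definition gives
$$-\psi_z(x)=z\Delta^2b(x-2)-2(x-z)\Delta b(x-2)+\frac{(x-z)^2-x}z\,b(x-2).$$
The right side equals
$$\int_0^1\!\!\int_0^1\beta''(w-hs-hs')\,ds\,ds'-2w\int_0^1\beta'(w-h-hs)\,ds+(w^2-1-hw)\,\beta(w-2h).$$
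As a function of $w$, this is supported in a fixed interval. It and its derivative are bounded uniformly in $h$.

Q.E.D.

**THEOREM 8.** There is an absolute constant $\gamma>0$ with the following property. For every $n$ and $p$ with $\tau=np\ge1$, there is a finite model satisfying Assumption 1, and a state $i$, for which
$$V_N(i)-V(i)\ge\gamma\min\{1,\ p(1+\sqrt{\log\tau})\}.$$

*Proof:* If $\tau<10$, take the pure birth process stopped at $n+1$, and let $g$ be the indicator of $\{m:P(B_n=m)>P(\Pi_\tau=m)\}$. The error is $d(n,p)\ge p/32$, which suffices.

Assume now that $\tau\ge10$, and set
$$K=\lceil4/p\rceil,\qquad L=\lfloor\log_2(n/K)\rfloor\ge\lfloor\log_2(\tau/5)\rfloor\ge1.$$
The stake $\kappa>0$ will be chosen at the end.

*The model.* A *contract* is a function $\phi:\{0,1,\ldots\}\to[0,1]$. It promises the payment $\phi(m)$ if exactly $m$ more events occur. A state is a pair $(\phi,l)$, where $l$ is the number of bets still allowed, and $g(\phi,l)=\phi(0)$. Events occur at rate $\Lambda$ under every action.

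Under action 0, an event leads to $(\phi(\cdot+1),l)$. Under action $k\in\{K,\ldots,n\}$, it leads to
$$\big(\phi(\cdot+1)+\kappa\psi_{kp},\ l-1\big).$$
Action $k$ is available if and only if $l\ge1$ and the new function is a contract.

The initial state is $i=(1/2,L)$, and $S$ is the set of states reachable from it. Every reachable contract is $1/2$ plus at most $L$ left shifts of the finitely supported sequences $\kappa\psi_{kp}$. Hence $S$ is finite.

*The return in $\mathcal P$.* The function $u(t)(\phi,l)=E\phi(\Pi_t)$ has derivative $E\phi(\Pi_t+1)-E\phi(\Pi_t)$. By Lemma 7(a), action 0 attains the maximum in $Hu(t)$. So this function solves (2), and $V(i)=1/2$.

*A policy for $\mathcal P_N$.* Number the periods $n,n-1,\ldots,1$ in order of occurrence, and realize $B_k$ as the number of events in the last $k$ periods. For $1\le j\le L$, block $j$ consists of the periods with numbers in $(2^{j-1}K,2^jK]$. Block 0 consists of the last $K$ periods.

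Within each block $j\ge1$, until the first event of that block has occurred, select action $k$ in period $k+1$ whenever it is available. In all other circumstances select action 0.

If block $j\ge1$ contains an event, let $k_j+1$ be the period of the first one, and define
$$z_j=k_jp,\qquad Y_j(y)=\psi_{z_j}(B_{k_j}+y),\quad y\in\mathbb Z.$$
Otherwise put $Y_j(y)=0$. Write $Y_j=Y_j(0)$ and $s_j=\sqrt{2^jKp}$, so that $s_j^2/2\le z_j\le s_j^2$.

Let $F_j$ be the event that a bet is actually placed in block $j$. The terminal reward is $1/2+\kappa\sum_j1_{F_j}Y_j$. The event $F_j\cap\{k_j=k\}$ is determined before the last $k$ periods, so it is independent of $B_k$. Lemma 7(b) therefore gives
$$V_N(i)-V(i)\ge\frac{\kappa p}2\sum_{j=1}^LP(F_j).\tag{12}$$
In the same way, $0\le EY_j\le2p$.

Suppose that a bet was placed in every block $j>J$ containing an event. Then the function proposed at the first event of block $J$ is
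$$m\mapsto\frac12+\kappa\sum_{j=J}^LY_j(m-B_{k_J}).$$
By induction, a bet is placed in every block $j\ge1$ containing an event, provided that $\kappa R\le1/2$, where
$$R=\max_{1\le J\le L}\ \sup_y\Big|\sum_{j=J}^LY_j(y)\Big|.$$
We claim that, for an absolute constant $C_0$,
$$ER\le C_0(\sqrt L+pL).\tag{13}$$

*The case $y=0$.* Let $\mathcal G_l$ be generated by the event indicators in blocks $l,\ldots,L$, with $\mathcal G_{L+1}$ trivial. The blocks are independent, and $Y_j$ depends only on blocks $0,\ldots,j$. Hence
$$Y_j-EY_j=\sum_{l=0}^j\eta_{j,l},\qquad\eta_{j,l}=E(Y_j|\mathcal G_l)-E(Y_j|\mathcal G_{l+1}).$$
Let $l<j$ and condition on $\mathcal G_{l+1}$. By Lemma 7(c), $E(Y_j|\mathcal G_l)$ is then a function of the number of events in block $l$ with Lipschitz constant at most $C/s_j$. That number has variance at most $2^lKp$. Thus
$$E\eta_{j,l}^2\le C\,2^{-(j-l)}.$$
This also holds for $l=j$, since $Y_j$ is bounded.

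For a fixed lag $a\ge0$, the variables $\eta_{j,j-a}$, taken in order of decreasing $j$, are martingale differences. By Doob's inequality, the largest absolute value of their partial sums has expectation at most $C\,2^{-a/2}\sqrt L$. Summing over $a$ gives
$$E\max_J\Big|\sum_{j=J}^LY_j\Big|\le C\sqrt L+2pL.\tag{14}$$

*The case $y\ne0$.* Put $X_j=|B_{k_j}-z_j|/s_j$, with $X_j=0$ if block $j$ has no event. Then $EX_j^2\le1$, so $E\max_jX_j\le\sqrt L$. When block $j$ has an event,
$$|y|\le(1+X_j)\big(s_j+|B_{k_j}+y-z_j|\big).$$
Lemma 7(c) consequently gives
$$|Y_j(y)-Y_j|\le\frac{C|y|}{s_j},\qquad|Y_j(y)|\le\frac{C(1+X_j)s_j}{|y|}.$$
Use the first bound when $s_j\ge|y|$ and the second when $s_j<|y|$. As the $s_j$ grow geometrically,
$$\Big|\sum_{j\ge J}Y_j(y)-\sum_{j\ge J,\ s_j\ge|y|}Y_j\Big|\le C\big(1+\max_jX_j\big).$$
The second sum is either empty or one of the sums in (14). This proves (13).

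*The stake.* Take $\kappa=1/[4C_0(\sqrt L+pL)]$. By (13) and Markov's inequality, $P(\kappa R\le1/2)\ge1/2$. Each block has at least $K$ periods, so it contains an event with probability at least $1-e^{-4}$. Hence $P(F_j)\ge1/2-e^{-4}>1/3$, and (12) becomes
$$V_N(i)-V(i)\ge\frac{pL}{24C_0(\sqrt L+pL)}\ge\frac{\min\{1,p\sqrt L\}}{48C_0}.$$
Since $1+\sqrt{\log\tau}\le C\sqrt L$, the theorem follows.

Q.E.D.

**REMARK.** Theorems 6 and 8 agree up to a constant factor, which we have not determined. All of our results compare optimal returns. They do not estimate the loss incurred when an optimal policy for $\mathcal P_N$ is run in $\mathcal P$ on a fixed time grid.

## VI. APPLICATIONS

We close with three settings in which the recursion (3) is used.

**EXAMPLE 1. Time-Bounded Reachability (Fearnley-Rabe-Schewe-Zhang)**

Suppose that a single decision maker wishes to maximize the probability of entering a given set by time $T$. Make the set absorbing and let $g$ be its indicator, so that $Hg\ge g$. To minimize the probability, use the indicator of the complement, for which $Hg\le g$.

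Recursion (3) is the first order scheme of [7, Section 3.2], where accuracy $\varepsilon$ is guaranteed with about $\tau^2/\varepsilon$ periods. By Theorem 5, $\lceil\tau/\varepsilon\rceil$ periods suffice for every $\varepsilon\le1/2$. For $\tau\ge1$, no guarantee for this scheme is possible with fewer than $\tau/(64\varepsilon)$. With $\tau=10^4$ and $\varepsilon=10^{-3}$, the guaranteed count falls from $10^{11}$ to $10^7$, with no change in the algorithm.

**EXAMPLE 2. Imprecise Markov Chains (Erreygers-De Bock)**

Suppose that each row of a rate matrix may vary over time within a given polytope, with all exit rates at most $\Lambda$. The largest possible expectation at time $T$ of a function $0\le g\le1$ is our $V$, the actions being the vertices of the polytopes. The uniform grid method discussed in [6] is (3), and its general a priori bound calls for a number of periods of order $\tau^2/\varepsilon$.

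For $\tau\ge1$ and $\varepsilon<\gamma$, Theorems 4, 6 and 8 show that the number needed to guarantee accuracy $\varepsilon$ for all such chains, with $n\ge\tau$, is of exact order
$$\frac{\tau\,(1+\sqrt{\log\tau})}\varepsilon.$$
If only the one-sided guarantee $V\le V_N+\varepsilon$ is wanted, $\lceil\tau/\varepsilon\rceil$ periods suffice.

**EXAMPLE 3. Stochastic Games with Short Stages (Sorin-Vigeral)**

Let $H$ be the Shapley operator of a zero-sum stochastic game with bounded payoffs. Following [14], the game with stage duration $p$ has operator $(1-p)I+pH$, and its unnormalized $n$-stage value $v_n$ is compared with the solution of (2). The estimate of [15, Section 3.4], valid for any nonexpansive $H$, is
$$\|v_n-u(t)\|\le M\sqrt{(t-np)^2+np^2}.$$
By Theorem 2 and the remark following it, $np^2$ may be replaced by $np^3$ in the same generality. At $t=np$ the error is therefore at most $Mp\sqrt t$ rather than $M\sqrt{pt}$. The birth process of Theorem 2 shows that this is best possible, up to a constant factor, for $t\ge1$.

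## REFERENCES

1. Arnaudon, M., A. Thalmaier and F.-Y. Wang, "Harnack Inequality and Heat Kernel Estimates on Manifolds with Curvature Unbounded Below," *Bull. Sci. Math.*, 130, 223-233 (2006).

2. Barbour, A.D. and P. Hall, "On the Rate of Poisson Convergence," *Math. Proc. Cambridge Philos. Soc.*, 95, 473-480 (1984).

3. Bravo, M. and R. Cominetti, "Sharp Convergence Rates for Averaged Nonexpansive Maps," arXiv:1606.05300.

4. Bravo, M., R. Cominetti and M. Pavez-Signé, "Rates of Convergence for Inexact Krasnosel'skii-Mann Iterations in Banach Spaces," arXiv:1705.09340.

5. Cominetti, R., J.A. Soto and J. Vaisman, "On the Rate of Convergence of Krasnoselski-Mann Iterations and Their Connection with Sums of Bernoullis," arXiv:1206.4195.

6. Erreygers, A. and J. De Bock, "Imprecise Continuous-Time Markov Chains: Efficient Computational Methods with Guaranteed Error Bounds," arXiv:1702.07150.

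7. Fearnley, J., M. Rabe, S. Schewe and L. Zhang, "Efficient Approximation of Optimal Control for Continuous-Time Markov Games," arXiv:1011.0397.

8. Hoeffding, W., "Probability Inequalities for Sums of Bounded Random Variables," *J. Amer. Statist. Assoc.*, 58, 13-30 (1963).

9. Kac, M., "Toeplitz Matrices, Translation Kernels and a Related Problem in Probability Theory," *Duke Math. J.*, 21, 501-509 (1954).

10. Kobayashi, Y., "Difference Approximation of Cauchy Problems for Quasi-Dissipative Operators and Generation of Nonlinear Semigroups," *J. Math. Soc. Japan*, 27, 640-665 (1975).

11. Lippman, S.A., "Countable State Continuous Time Dynamic Programming with Structure," Working Paper No. 213, Western Management Science Institute, UCLA, April 1974.

12. Neuhäußer, M.R. and L. Zhang, "Time-Bounded Reachability Probabilities in Continuous-Time Markov Decision Processes," *Proc. QEST*, 209-218 (2010).

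13. Savage, L.J., "Elicitation of Personal Probabilities and Expectations," *J. Amer. Statist. Assoc.*, 66, 783-801 (1971).

14. Sorin, S. and G. Vigeral, "Operator Approach to Values of Stochastic Games with Varying Stage Duration," arXiv:1502.04000.

15. Vigeral, G., "Evolution Equations in Discrete and Continuous Time for Nonexpansive Operators in Banach Spaces," arXiv:0904.2342.
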